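# Global Identification of Recursive Linear Models With Correlated Errors and Missing Covariances

Claude

*Autonomous unpublished manuscript*

This article gives a necessary and sufficient graphical condition for a recursive linear model with correlated errors to be identified, at every parameter value, from a prescribed subset of its covariances. The known condition for complete data needs one essential amendment: when the equation for $Y$ is examined, every arrow leaving a variable whose covariance with $Y$ is missing counts as if it carried a bow. The condition can be checked in polynomial time, whereas the same question about a single coefficient is coNP-hard.

Identification conditions for structural equation models ordinarily presuppose that the whole covariance matrix is at hand. Often it is not. Questionnaires are split among respondents (Graham, Taylor, Olchowski, & Cumsille, 2006), and meta-analyses pool studies that measured different variables (Cheung & Chan, 2005). An investigator planning such research needs to know which pairs of variables must be measured together.

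A first answer is implicit in Brito and Pearl (2002). They proved that a recursive model is identified for almost all parameter values if it is *bow-free*, that is, if no two variables are joined by both an arrow and an error correlation. Their theorem is stated for the whole covariance matrix, but its proof uses Wright's (1934) equations only for pairs that are adjacent in the diagram. These equations have a unique solution unless one of a list of determinants vanishes. Two questions arise. For which diagrams do the determinants never vanish? And when they do, which further covariances remove the exceptions?

The closest earlier work is that of Drton, Foygel, and Sullivant (2011), who showed that standard tests can misbehave at exceptional values, and who characterized the diagrams having no exceptions when *all* covariances are known. For incomplete matrices, adjacent covariances are known to suffice in undirected models (Dempster, 1972) and in recursive models with uncorrelated errors (Ben-David & Rajaratnam, 2012). Lee and Bareinboim (2020) and Tikka, Hyttinen, and Karvanen (2021) gave procedures for deriving nonparametric causal effects from overlapping studies. Simeon (2026) considered partial recordings of a linear dynamic system with uncorrelated noise. We know of no criterion covering both correlated errors and an arbitrary pattern of missing covariances.

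This article supplies one. We define a graphical pattern, called a *knot*, which depends on the diagram and on the list of missing covariances. Provided that the variances and the covariances along bidirected edges are available, the model is identified without exception if and only if it has no knot.

A small example is

$$
\begin{aligned}
Y_1&=e_1\\
Y_2&=\alpha Y_1+e_2\\
Y_3&=\beta Y_2+e_3\\
Y_4&=\gamma Y_3+e_4
\end{aligned}\tag{1}
$$

where only the pairs $(e_1,e_3)$ and $(e_1,e_4)$ may be correlated. The whole covariance matrix always determines $\gamma$. If the covariance of the nonadjacent pair $(Y_2,Y_4)$ is withheld, a knot appears, and $\gamma$ is lost on a hypersurface of parameter values. We shall also exhibit a model with $n$ variables and only $3n-3$ parameters in which every one of the $n(n+1)/2$ variances and covariances is needed to exclude exceptions.

## LINEAR RECURSIVE MODELS AND DESIGNS

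We consider equations

$$Y_j=\sum_{i<j}c_{ji}Y_i+e_j,\qquad j=1,\dots,n,$$

whose errors have a positive definite covariance matrix $\Psi=(\psi_{ij})$. The diagram has an arrow $i\to j$ if $c_{ji}$ is a free parameter, and a bidirected edge $i\leftrightarrow j$ if $\psi_{ij}$, $i\ne j$, is one. All other coefficients and error covariances are zero. As in Drton et al. (2011), a free edge parameter may also take the value zero. With $\theta=(C,\Psi)$ and $T=(I-C)^{-1}$, the covariance matrix is

$$\Sigma(\theta)=T\Psi T^{\top}.\tag{2}$$

A *design* $H$ is a set of entries $\sigma_{ij}=\sigma_{ji}$ of $\Sigma$. These are called *available*, and the others *missing*. A function of $\theta$ is *globally identified from $H$* if it takes the same value at any two parameter points that agree on all available entries. The model is globally identified if $\theta$ itself is. For centered normal variables observed in several studies, the covariances of jointly measured pairs carry all the information in the population distributions of those studies.

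For each node $j$ we use four sets:

- $P_j$, the parents of $j$;
- $S_j$, the nodes $s<j$ with $s\leftrightarrow j$;
- $V_j$, the ancestors of $j$, excluding $j$;
- $M_j$, the ancestors $i\in V_j$ for which $\sigma_{ij}$ is missing.

Taking the covariance of the $j$th equation with $Y_i$ gives Wright's equations,

$$\sigma_{ij}=\sum_{p\in P_j}\sigma_{ip}\,c_{jp}+\sum_{s\in S_j}T_{is}\,\psi_{sj},\qquad i<j.\tag{3}$$

They are linear in the vector $\lambda_j$ that lists the $c_{jp}$ and $\psi_{sj}$. Let $A_j$ be the coefficient matrix of those equations whose left side is available. It depends only on the parameters of the first $j-1$ variables. Once these parameters and $\lambda_j$ are given, $\sigma_{jj}$ and $\psi_{jj}$ determine each other.

## IDENTIFICATION OF KNOT-FREE MODELS

### Definition 1

A *tie* for $j$ is a bidirected edge, or an arrow whose tail is in $M_j$. A *knot* of $j$ is a nonempty set $K\subseteq V_j$ such that, in the subgraph on $K\cup\{j\}$,

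(a) every node of $K$ has a directed path to $j$, and

(b) every node of $K$ is connected to $j$ by a path of ties, which may be traversed in either direction.

For example, a parent $p$ of $j$ forms a knot by itself if $p\to j$ carries a bow, or if $\sigma_{pj}$ is missing. In Equation 1 with $\sigma_{24}$ missing, the arrow $2\to3$ is a tie for node 4. The path $2\to3\leftrightarrow1\leftrightarrow4$ then makes $\{1,2,3\}$ a knot.

### Theorem 1

A recursive linear model is globally identified from a design $H$ if and only if

(i) $H$ contains every variance and every $\sigma_{ij}$ with $i\leftrightarrow j$, and

(ii) no node has a knot.

These conditions can be checked in time $O(n^4)$. When they hold, the parameters are rational functions of the available entries, with denominators that vanish nowhere on the model.

When nothing is missing, the only ties are bidirected edges, and Theorem 1 reduces to Theorem 2 of Drton et al. (2011). Knots then correspond to the rooted C-trees of Shpitser and Pearl (2006).

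The next theorem tells which coefficients a knot destroys. It covers, in particular, the case in which the causes of an outcome are all measured in one study, while the outcome is measured together with only some of them.

### Theorem 2

Assume that all variances and covariances among the ancestors of $j$ are globally identified from $H$, for instance because they are available. Let $K$ be the union of the knots of $j$. A coefficient $c_{jp}$, $p\in P_j$, is globally identified from $H$ if and only if $p$ is neither a member of $K$ nor a parent of a member of $K$.

The proofs rest on three lemmas. In these we fix $j$ and write $P,S,V,M$ for its four sets.

### Definition 2

*Pruning* starts with $W=V$ and applies the following rules until neither changes $W$.

1. Delete all nodes that have no directed path to $j$ within $W\cup\{j\}$.
2. Delete all nodes that are not connected to $j$ by ties within $W\cup\{j\}$.

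For complete data, this is the alternation between ancestors and bidirected components used by Tian and Pearl (2002) and by Drton et al. (2011).

### Lemma 1

Pruning ends with the union $K$ of the knots of $j$, and $K$ is itself a knot unless it is empty. At every stage, a node of $M$ that has a child in $W$ belongs to $W$.

### Proof

A knot contained in $W$ survives either rule. The final set satisfies (a) and (b), so it is empty or is the largest knot.

The second assertion holds for $W=V$. Suppose it holds before a rule is applied, and let $m\in M$ have a child $b$ that is retained. Then $m$ was in $W$. The arrow $m\to b$ is both a directed edge and a tie, so $m$ is retained under either rule. ∎

### Lemma 2

Let $\theta$ and $\theta'$ give the same matrix $\Sigma_{VV}$ and the same $\sigma_{ij}$ for all $i\in V\setminus M$. Then $c_{jp}=c'_{jp}$ whenever $p$ is neither in $K$ nor a parent of a node in $K$.

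### Proof

Represent a linear combination $\xi^\top Y_V$ by its vector $\xi\in\mathbb R^V$. Both parameter points define the same inner product, $\langle\xi,\eta\rangle=\xi^\top\Sigma_{VV}\eta$.

Under $\theta$, the error $e_w$, $w\in V$, is represented by row $w$ of $I-C$, which we denote by $g_w$. Thus $\langle g_a,g_b\rangle=\psi_{ab}$. The vector $g_w$ equals 1 at $w$ and vanishes outside $w$ and its parents. Let $E(W)$ be the span of the $g_w$ with $w\in W$, and define $E'(W)$ in the same way from $\theta'$. Let $d\in\mathbb R^V$ have coordinates $d_i=c'_{ji}-c_{ji}$, so that $d$ vanishes outside $P$.

We show that, throughout pruning,

$$E(W)=E'(W)\quad\text{and}\quad d\in E(W).\tag{4}$$

This proves the lemma, because vectors in $E(K)$ vanish outside $K$ and its parents. Equation 4 holds at the start, since $E(V)=E'(V)=\mathbb R^V$. Suppose it holds for $W$, and that a rule deletes the set $D$ and retains the set $R$.

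*Rule 1.* No arrow leads from $D$ to $R\cup\{j\}$. Hence $d$ and all $g_w$ with $w\in R$ vanish on $D$. The vectors $g_w$ with $w\in D$, restricted to $D$, form a triangular matrix with unit diagonal. Therefore

$$E(R)=\{\xi\in E(W):\xi_D=0\}.$$

The same description holds for $E'(R)$, and Equation 4 follows for $R$.

*Rule 2.* No tie joins $D$ to $R\cup\{j\}$. In particular, $E(D)$ and $E(R)$ are orthogonal.

Apply Gram–Schmidt orthogonalization to the $g_w$, $w\in W$, in increasing order of $w$ (cf. Tian, 2005). The vector $z_w$ obtained from $g_w$ is the unique member of $E(W)$ that equals 1 at $w$, vanishes after $w$, and is orthogonal to all members of $E(W)$ that vanish from $w$ onward. It is therefore the same under $\theta$ and $\theta'$. By orthogonality of the two groups, the $z_w$ with $w\in D$ span $E(D)$, and those with $w\in R$ span $E(R)$. The same holds under $\theta'$, so

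$$E(D)=E'(D),\qquad E(R)=E'(R).$$

Write $d=\xi+\eta$, with $\xi\in E(D)$ and $\eta\in E(R)$. We claim that $\xi_m=0$ for every $m\in M$.

If $m\notin D$, then $m$ has no child in $D$. Otherwise Lemma 1 would place $m$ in $R$, and the arrow would be a tie between $R$ and $D$. Hence $\xi_m=0$.

If $m\in D$, then $m$ has no child in $R\cup\{j\}$, since that arrow would also be a tie. Hence $d_m=\eta_m=0$, and again $\xi_m=0$.

It follows that $\operatorname{Cov}(\xi^\top Y_V,Y_j)$ involves no missing covariance with $Y_j$, and so is the same under $\theta$ and $\theta'$. Under either point, $\xi^\top Y_V$ is a combination of the errors of $D$, and these are uncorrelated with the error of $j$. Writing $c_j$ and $c'_j$ for the two coefficient vectors, this covariance thus equals both $\langle\xi,c_j\rangle$ and $\langle\xi,c'_j\rangle$. Subtracting gives

$$0=\langle\xi,d\rangle=\langle\xi,\xi\rangle.$$

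Hence $\xi=0$ and $d\in E(R)$. ∎

### Lemma 3

Let $K$ be a knot of $j$. There are points $\theta,\theta'$ whose covariance matrices agree except possibly in the entries $\sigma_{mj}$ with $m\in M$, and for which $c_{jp}\ne c'_{jp}$ whenever $p\in P$ is in $K$ or is a parent of a node in $K$.

### Proof

We construct a flow along the arrows that are ties, and convert it into parameters. The use of a Laplacian in the third step follows Drton et al. (2011, Lemma 5).

*The flow.* Let $F$ be the set of arrows from $M\cap K$ to $K\cup\{j\}$. Given real numbers $\varphi_{ab}$ on the arrows $a\to b$ of $F$, define, for $w\in V$,

$$y_w=\sum_b\varphi_{wb},\qquad r_w=y_w-\sum_a\varphi_{aw}.$$

These are the outflow and the net outflow at $w$. The vector $y$ vanishes outside $M\cap K$, and $r$ vanishes outside $K$.

Divide $K\cup\{j\}$ into its components under bidirected edges. By (b), the arrows of $F$ connect these components. Along a spanning tree of the components, send one unit of flow from each to the component of $j$, counting flow against an arrow as negative. Then $r$ has sum 1 over every component that does not contain $j$.

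By (a), each node of $M\cap K$ is the tail of an arrow in $F$. We can therefore perturb $\varphi$ so that these sums stay positive, every $\varphi_{ab}$ is nonzero, and $y_a\ne0$ for every $a\in M\cap K$.

*The coefficients.* Set all coefficients to zero, with three exceptions.

- For $a\to b$ in $F$ with $b\ne j$, put $c_{ba}=\varphi_{ab}/y_a$.
- For $a\in K\setminus(M\cup P)$, choose a child $b\in K$, which exists by (a), and put $c_{ba}=1$.
- For $a\in P\setminus K$ having a child in $K$, choose one such child $b$ and put $c_{ba}=1$.

Let $G=(I-C)_{VV}$, let $u$ be the indicator vector of $K$, and put $d=G^\top u$. By construction, $Gy=r$. The nonzero coordinates of $d$ are exactly the following: $\varphi_{pj}/y_p$ for $p\in P\cap K\cap M$; $1$ for $p\in(P\cap K)\setminus M$; and $-1$ for $p\in P\setminus K$ with a child in $K$.

*The error covariances.* Let $h=r$, except that $h_s$ is a large positive number for $s\in S\cap K$. Each bidirected component of $K$ either meets $S$ or is one of the components over which $r$ has positive sum. Thus $h$ has positive sum over every bidirected component of $K$.

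Let $L$ be the Laplacian of the bidirected edges within $K$, so that $x^\top Lx=\sum_{a\leftrightarrow b}(x_a-x_b)^2$. Its kernel consists of the vectors constant on components, and $\operatorname{diag}(h_K)$ is positive definite on this kernel. Hence

$$\Psi_{KK}=tL+\operatorname{diag}(h_K)$$

is positive definite for large $t$. Give all other errors unit variance and no correlation. This completes $\theta$, and $\Psi_{VV}u=h$. Under $\theta$, each variable outside $V$ is uncorrelated with all the others.

*The second point.* For a small $\tau\ne0$, put

$$c'_{jw}=\tau d_w,\qquad \psi'_{wj}=\tau(r_w-h_w),\qquad w\in V,$$

and choose $\psi'_{jj}$ so that $Y_j$ keeps unit variance. Leave the other parameters unchanged. These values respect the diagram, because $d$ vanishes outside $P$ and $r-h$ vanishes outside $S$. By continuity, $\Psi'$ is positive definite. Equation 3 gives

$$
\begin{aligned}
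\operatorname{Cov}_{\theta'}(Y_V,Y_j)
&=\tau G^{-1}\Psi_{VV}G^{-\top}d+\tau G^{-1}(r-h)\\
&=\tau G^{-1}r=\tau y.
\end{aligned}
$$

This vector vanishes outside $M$, and no other entry of $\Sigma$ has changed. ∎

### Proof of Theorem 2

Two points that agree on $H$ satisfy the hypotheses of Lemma 2, which gives sufficiency. If $K$ is nonempty, it is a knot by Lemma 1, and Lemma 3 gives necessity. ∎

### Proof of Theorem 1

When $C=0$ we have $\Sigma=\Psi$, and a small change in one free entry of $\Psi$ affects only that entry of $\Sigma$. Hence (i) is necessary. Condition (ii) is necessary by Lemma 3.

Assume (i) and (ii), and let $\theta,\theta'$ agree on $H$. Suppose, by induction, that they assign the same parameters to the first $j-1$ variables. Lemma 2, with $K$ empty, shows that they have the same coefficients $c_{jp}$. By (i), Equation 3 is available for every $i\in S_j$. These equations determine the $\psi_{sj}$, because $T_{S_jS_j}$ is triangular with unit diagonal. Finally, $\sigma_{jj}$ determines $\psi_{jj}$. Thus $\theta=\theta'$.

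Under these conditions, $A_j$ has full column rank at every point. If it did not, we could set to zero all edge parameters involving variables after $j$, move $\lambda_j$ slightly along the kernel of $A_j$, and adjust $\psi_{jj}$, without changing any available entry. Therefore $\lambda_j$ is obtained by applying $(A_j^\top A_j)^{-1}A_j^\top$ to the available $\sigma_{ij}$, $i<j$. By induction, this gives the asserted rational formulas.

Pruning requires $O(n)$ graph searches of cost $O(n^2)$ for each of the $n$ nodes. ∎

### Corollary 1

Let $H$ contain all variances and the covariances of all adjacent pairs.

1. If no bidirected edge joins a node to one of its ancestors, the model is globally identified from $H$.
2. Let $D_j$ be the bidirected component of $j$ within $V_j\cup\{j\}$. A model that is globally identified from the whole matrix remains so from $H$ if, for each $j$, the design contains $\sigma_{ij}$ whenever $i$ is in $D_j$ or is a parent of a node in $D_j$.

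### Proof

In the first case, no tie joins $j$ to an ancestor. In the second, every tie within $V_j\cup\{j\}$ that touches $D_j$ is a bidirected edge inside $D_j$. A knot for $H$ would therefore be a knot for complete data as well. ∎

The first part covers all three of McDonald's (1997) regressional classes.

## EXAMPLES

Consider Equation 1 and the node $j=4$. With complete data, Rule 2 deletes node 2, Rule 1 then deletes node 1, and Rule 2 deletes node 3. The other nodes have no knots either, so the model is globally identified.

If $\sigma_{24}$ is missing, pruning deletes nothing. To see the resulting failure, take

$$\alpha=3,\quad\beta=1,\quad\psi_{11}=\psi_{22}=1,\quad\psi_{33}=2,\quad\psi_{13}=-1,$$

together with $\psi_{14}=-2\gamma$ and $\psi_{44}=1+6\gamma^2$. The matrix $\Psi$ is positive definite whenever $2\gamma^2<1$, and

$$\Sigma=\begin{bmatrix}1&3&2&0\\3&10&7&\gamma\\2&7&6&0\\0&\gamma&0&1\end{bmatrix}.$$

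The effect of $Y_3$ on $Y_4$ is visible only in the covariance of $Y_2$ and $Y_4$.

Next, consider the chain $1\to2\to\cdots\to n$ with the bidirected edges $i\leftrightarrow i+2$. For $n=3$, this is the introductory example of Brito and Pearl (2002). It is bow-free, so its $3n-3$ parameters are determined almost everywhere by the $3n-3$ entries $\sigma_{ij}$ with $0\le j-i\le2$.

By (a), a knot of $j$ must be an interval $\{a,\dots,j-1\}$. With complete data, ties join only nodes of equal parity and cannot connect $j-1$ to $j$. The model is then globally identified. Now remove any one covariance $\sigma_{aj}$ with $a<j$. The arrow $a\to a+1$ becomes a tie, it joins the even nodes to the odd ones, and $\{a,\dots,j-1\}$ is a knot. Thus no entry of $\Sigma$ can be spared, not even the covariance between the two ends of the chain.

## RELATIONS TO THE BOW-FREE CONDITION

Suppose the diagram is bow-free and $H$ consists exactly of the variances and the adjacent covariances. Then $A_j$ is square, with rows and columns indexed by $P_j\cup S_j$. For standardized variables, its determinant is the one in Lemma 2 of Brito and Pearl (2002). Their ordering by depth makes no difference, because members of $S_j$ that are not ancestors of $j$ contribute a factor of 1. We can now describe the exceptions left by their proof.

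### Theorem 3

For a bow-free model with $m$ parameters and the design just described, a point $\theta$ fails to be determined by the available entries if and only if $\det A_j(\theta)=0$ for some $j$. If there is no knot, no such point exists. Otherwise these points form a set of dimension $m-1$, which includes points where all edge parameters are nonzero.

### Proof

If no determinant vanishes, Equation 3 determines the parameters one variable at a time. Otherwise, take the last $j$ with $\det A_j=0$, move $\lambda_j$ slightly along the kernel, and adjust $\psi_{jj}$. The later determinants remain nonzero, so the later parameters can be adjusted continuously to preserve all available entries. Positive definiteness is preserved too. This proves the first assertion, and Theorem 1 gives the second.

Suppose there is a knot. By Theorem 1, some $\det A_j$ vanishes at some point $\theta_0$. Restrict all matrices to the first $j-1$ variables and put $X=P_j\cup S_j$. Then

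$$A_j=T_XB,\qquad B=\big[\,\Psi T_{P_j}^{\top}\;\;\;J\,\big],$$

where subscripts on $T$ select rows, and $J$ consists of the columns of the identity indexed by $S_j$.

Let $C^\circ$ be $C$ with the coefficients on arrows leaving $S_j$ set to zero, and let $T^\circ=(I-C^\circ)^{-1}$. The identity $T=T^\circ+T^\circ(C-C^\circ)T$ gives $T_X=T^\circ_X+NT_X$, with $N$ strictly triangular. Hence $\det A_j=\det(T^\circ_XB)$.

Changing one coefficient on an arrow leaving $S_j$ by $\delta$ leaves $T^\circ$ fixed, and changes $T$ by $\delta$ times a matrix of rank one. Thus $\det A_j$ is affine in each of these coefficients separately. Hold the other parameters at $\theta_0$. When these coefficients are all zero, the determinant equals $\det\Sigma_{P_jP_j}>0$. It is therefore not constant, and a nonconstant polynomial that is affine in each variable takes both signs.

Consequently, the zero set of $\det A_j$ disconnects the open convex parameter space, and has dimension $m-1$. On a hyperplane where one edge parameter is zero, the determinant does not vanish identically, since it equals 1 at $C=0$, $\Psi=I$. The zero set meets each such hyperplane in dimension at most $m-2$, so it is not contained in their union. ∎

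## TWO INTRACTABLE QUESTIONS

Theorem 1 decides the status of a whole model under a given design. It is harder to find a smallest design, or to treat one coefficient without the assumption of Theorem 2.

### Theorem 4

It is NP-complete to decide whether a bow-free model can be made globally identified by adding at most $k$ covariances to the variances and adjacent covariances. This holds even for models that are globally identified from the whole matrix.

### Proof

Theorem 1 gives membership in NP. We reduce from the problem of meeting all directed cycles of a digraph with at most $k$ vertices (Karp, 1972).

Create an outcome node $j$. For each vertex $a$ of the digraph, create nodes $m_a,s_a,p_a$ and the edges

$$m_a\to p_a,\qquad s_a\to p_a,\qquad p_a\to j,\qquad s_a\leftrightarrow j.$$

For each arc $(a,b)$, add $m_a\to s_b$. The diagram is recursive and bow-free. Only $j$ has a tie to an ancestor, so only $j$ can have a knot. The only additions that matter are therefore covariances between $j$ and the nodes $m_a$. Let $Q$ be the set of vertices $a$ for which this covariance is added.

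If a directed cycle avoids $Q$, the nodes $m_a,s_a,p_a$ belonging to its vertices form a knot. Conversely, any knot contains some $p_a$. A simple path of ties from $p_a$ to $j$ must begin $p_a\leftarrow m_a\to s_b$, where $a\notin Q$ and $(a,b)$ is an arc. By (a), the knot also contains $p_b$. Repeating the argument produces a directed cycle that avoids $Q$.

Thus the model is globally identified exactly when $Q$ meets every directed cycle. In particular, it is so with complete data. ∎

### Theorem 5

For arbitrary designs, it is coNP-hard to decide whether a given coefficient is globally identified. This holds even for bow-free diagrams with one bidirected edge, which joins two nodes without parents.

### Proof

We adapt the reduction of Gabow, Maheshwari, and Osterweil (1976) for paths avoiding forbidden pairs. Given a Boolean formula in conjunctive normal form, construct two layered diagrams, each having all arrows from one layer to the next.

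The left diagram has a root, then one layer for each Boolean variable, consisting of its two literals, and finally a node $p$. The right diagram has a root, then one layer for each clause, with a node for each literal of the clause, and finally a node $q$. Join the roots by a bidirected edge with parameter $\psi$, and add $p\to j\leftarrow q$.

The design contains all variances, all covariances within each side, $\sigma_{pj}$ and $\sigma_{qj}$, and $\sigma_{ab}$ whenever a left node $a$ and a right node $b$ represent contradictory literals. We show that $c_{jp}$ is globally identified exactly when the formula is unsatisfiable.

The parameters within each side are determined by regression. So is the total effect $t_a$ of the root of a side on each of its nodes $a$. For $a$ on the left and $b$ on the right,

$$\sigma_{ab}=\psi\,t_at_b.\tag{5}$$

Suppose the formula is unsatisfiable. If $t_pt_q=0$, then $\sigma_{pq}=0$. Otherwise every layer contains a node with nonzero total effect. Choosing one in each left layer defines a truth assignment, which falsifies some clause. A node $b$ of that clause with $t_b\ne0$ contradicts a chosen literal $a$, so Equation 5 determines $\psi$. In either case $\sigma_{pq}$ is determined, and regressing $Y_j$ on $Y_p,Y_q$ gives $c_{jp}$.

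Suppose instead that the formula has a satisfying assignment. On each side, put coefficient 1 along one path through true literals and 0 on all other arrows. Then $t_p=t_q=1$, while $t_at_b=0$ for every available pair across the sides. Take unit error variances, $\psi=0$, $c_{jp}=0$, and $c_{jq}=1$. Change $\psi$ to a small $\tau\ne0$, and solve again for the parameters of the last equation so as to preserve $\sigma_{pj},\sigma_{qj},\sigma_{jj}$. No available entry changes. However,

$$0=\sigma_{pj}=c'_{jp}\sigma_{pp}+c'_{jq}\tau,$$

and $c'_{jq}$ is close to 1. Hence $c'_{jp}\ne0$. ∎

## CONCLUSION AND DISCUSSION

For global identification of a recursive linear model, a missing covariance has a simple graphical meaning. When an ancestor of $Y$ is not measured together with $Y$, the arrows leaving that ancestor act as bows in the test for $Y$'s equation. Together with condition (i), this gives a complete test that can be applied to a diagram and a measurement plan before any data are collected. It also settles which bow-free diagrams can make the determinants of Brito and Pearl (2002) vanish.

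Our results concern identification at every parameter value. If exceptions of measure zero are tolerated, even the covariance of an adjacent pair can sometimes be dispensed with. We have not characterized the designs that suffice in this weaker sense.
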